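# KV Cache Substitution in the Whole Model: When Must a Reliable Replacement Match Every Head?

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressed KV cache is judged by the predictions of the whole model, but it is usually analyzed one head at a time. Matching each head's output and normalization mass is sufficient. Necessity is less clear, because a cache trained end to end might make errors in different heads and layers cancel. We prove a converse for RMS-normalized rotary decoders of any depth, with analytic feed-forward blocks and explicit conditions on width, vocabulary size, and rotary angles. Replace the cache of $n$ tokens by any cache with bounded keys and values and total row weight $O(n)$, and let $\delta$ be the worst one-append error of any head. For almost every choice of model weights and every $\eta>0$, the worst next-token error over token continuations lies between $\delta^{1+\eta}/C$ and $C\delta$. The constant depends on the model, the bounds, and $\eta$, but not on $n$ or the number of rows. Continuations of length $Cn\delta^{-\eta}$ suffice for the lower bound, and length $\Omega(n)$ can be necessary. Consequently, for almost every such model with at least two layers and head dimension $d$, accuracy $\epsilon$ on all prompts takes $\Theta((\log(1/\epsilon)/\log\log(1/\epsilon))^d)$ such rows per head. The constants are not explicit, and the distinguishing continuations are adversarial.

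## 1. Introduction

Anonymous (2026) treats KV compression as state substitution: the smaller cache has to remain accurate after decoding extends it. That paper shows that equal attention outputs can conceal unequal normalization masses, and it bounds the resulting one-append error for row selection under a margin condition. It also identifies two obstacles between this one-head quantity and the behavior of a model. The output projection mixes errors from different heads. Moreover, a decoder running on a replacement writes its own keys and values, so the two states do not receive a common append.

These obstacles bear on a practical choice. Attention Matching fits the mass and output of every head (Zweiger et al., 2026), whereas Cartridges train the whole cache against the model's predictions (Eyuboglu et al., 2025). The second objective appears much weaker. It observes one distribution per token and lets later layers compensate for earlier ones. If such compensation could hold up under all continuations, one-head lower bounds would say little about the memory a model needs.

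We show that it cannot, up to an arbitrarily small loss in the exponent of the error. The results assume the architecture of Section 2, weights outside a null set, and replacements with bounded keys, bounded values, and total weight $O(n)$.

**Contributions.**

- **Whole-model error is equivalent to headwise error.** Worst-case next-token error lies between $\delta^{1+\eta}/C$ and $C\delta$, uniformly in context length and cache size (Theorem 1). The lower bound is the new direction. It uses only vocabulary tokens as inputs and next-token probabilities as observations.
- **The testing horizon is linear in the context.** Accuracy $\epsilon$ on continuations of length $Cn\epsilon^{-\eta}$ implies accuracy $C\epsilon^{1-\eta}$ at every length. Continuations of length $o(n)$ can miss a constant error.
- **A tight size law for almost every model.** With at least two layers, the worst-case number of rows needed for accuracy $\epsilon$ is determined up to a model-dependent factor (Theorem 2).

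## 2. State substitution under native writes

The decoder has vocabulary $\mathcal A$, width $D$, $L$ layers, and $H$ query heads of dimension $d$ per layer. Attention is causal and unwindowed. Write $\operatorname{rms}(x)=x/\sqrt{\epsilon_0+|x|^2/D}$ with $\epsilon_0>0$ fixed, and let $R$ be the block rotation of the rotary encoding.

Token $a$ at position $t\ge0$ starts from its embedding $x_0=e_a$. Head $(\ell,h)$ forms the query, key, and value

$$R^tq_{\ell h}(x_{\ell-1}),\qquad R^tk_{\ell h}(x_{\ell-1}),\qquad v_{\ell h}(x_{\ell-1}).$$

Each of $q_{\ell h},k_{\ell h},v_{\ell h}$ is a learned linear map of $\operatorname{rms}(x)$. Queries and keys may pass through a second RMS normalization with learned gains, and heads may share key and value maps. The head appends its row and reads the attention output $A_{\ell h}$. Then

$$x_\ell=F_\ell\Big(x_{\ell-1}+\sum_hO_{\ell h}A_{\ell h}\Big),\qquad P=\operatorname{softmax}(U\operatorname{rms}(x_L)).$$

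The residual feed-forward block $F_\ell$ is jointly real analytic in its input and weights, and it is the identity at zero weights. SwiGLU is an example. The matrix $U$ is not tied to the embeddings.

**Assumption A.** We have $2d\le D\le Hd$ and $|\mathcal A|\ge2H(d+1)+2$, and the rotation angles of $R$ are algebraic numbers.

The angle condition covers $R=I$ and standard rotary encoding with a rational base. In exact arithmetic and with unbounded context, the Qwen3-8B and Mistral-7B-v0.3 architectures satisfy Assumption A.

Fix $\Lambda\ge2$ bounding the norm of every query, key, and value that the model can produce. A cache at position $n\ge1$ gives each head a nonempty finite list of rows $(w_i,k_i,v_i)$ with $w_i>0$. The weight $w_i$ acts as a logit bias:

$$S(q)=\sum_iw_ie^{q^\top k_i},\qquad N(q)=\sum_iw_ie^{q^\top k_i}v_i,\qquad A=N/S.$$

A cache is *admissible* if $|k_i|,|v_i|\le\Lambda$ and $\sum_iw_i\le\Lambda n$ in every head. It is *full* if, in addition, $\sum_iw_i=n$. The cache of an $n$-token prompt is full. An admissible replacement may be selected, merged, quantized, or learned.

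We compare a full cache $M$ with an admissible cache $\widehat M$ in two ways. The *headwise error* allows a common append of mass $m$ and value $v$:

$$\delta=\max_{\ell,h}\ \sup_{q\in\mathcal Q_{\ell h},\ m\ge0,\ |v|\le\Lambda}\left|\frac{\widehat N(q)+mv}{\widehat S(q)+m}-\frac{N(q)+mv}{S(q)+m}\right|.$$

For $\ell\ge2$, the set $\mathcal Q_{\ell h}$ is the entire ball $|q|\le\Lambda$. For $\ell=1$, it is the closure of $\{R^tq_{1h}(e_a)\}_{t,a}$, since the first layer is never read elsewhere.

For the *model error*, feed the same token string to both caches, and let each compute its own new rows. Let $d_T$ be the largest total variation distance between their next-token distributions over nonempty strings of length at most $T$. Put $d_\infty=\sup_Td_T$.

**Proposition 1 (Short continuations miss hidden mass).** *Let $\widehat M$ double every row weight of a full cache $M$. Then $\delta\ge c$, while $d_T\le CT/n$ for every $T\ge1$. The constants $c,C>0$ depend only on the model and $\Lambda$.*

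Thus a test of fixed length cannot control $\delta$ uniformly in $n$. We next show that long tests can.

## 3. Headwise recovery from next-token behavior

**Theorem 1 (Model error and headwise error are equivalent).** *Under Assumption A, the following holds for all weights outside the zero set of a nonzero real analytic function. For every $\Lambda$ as above and every $\eta>0$, there is a constant $C$ such that, for every $n\ge1$, every full $M$, and every admissible $\widehat M$,*

$$\frac{\delta^{1+\eta}}{C}\ \le\ d_T\ \le\ d_\infty\ \le\ C\delta,\qquad T=Cn\delta^{-\eta}. \tag{1}$$

*When $\delta=0$, read $T=\infty$.*

The exceptional set has measure zero and is fixed before the caches are chosen. The replacement may therefore be optimized with full knowledge of the weights. Some exception is needed, since a head with $O_{\ell h}=0$ is never observed.

**Corollary 1.** *In the setting of Theorem 1:*

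1. *We have $d_\infty=0$ if and only if $\delta=0$. In that case, corresponding heads above the first layer have the same distinct keys, with the same total weight and weighted value sum at each key.*
2. *For $0<\epsilon\le1$, if $d_T\le\epsilon$ at $T=Cn\epsilon^{-\eta}$, then $d_\infty\le C'\epsilon^{1-\eta}$.*
3. *Suppose $\widehat M$ selects unchanged rows from a prompt's cache, and $p$ is the largest fraction evicted from any head. Then $p^{1+\eta}/C'\le d_\infty\le C'p$.*

*Here $C'$ depends only on the model, $\Lambda$, and $\eta$.*

The last statement needs no separation between retained and omitted values.

**Why cancellation cannot persist.** To first order, perturbing the heads of one layer by $(\Delta S_h,\Delta N_h)$ changes the residual stream by

$$\sum_hO_h\,\frac{\Delta N_h(q_h)-A_h\,\Delta S_h(q_h)}{S_h}. \tag{2}$$

This sum can vanish by cancellation. However, the output $A_h$ does not determine the mass $S_h$, and this freedom can be used. By changing the token frequencies in a long continuation, we vary one $S_h$ while fixing all queries, all outputs, and the other masses of that layer. The change in (2) then comes from one head.

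Layers are separated by duration. During a long stretch with fixed token frequencies, a discrepancy in layer $\ell$ is written into layer $\ell+1$ at a constant rate per unit of $\log t$. Take a finite difference in the logarithmic length of each of $L-\ell$ successive stretches. This removes the discrepancies that started above layer $\ell$ and carries the one in layer $\ell$ to the output. Induction starts at the first layer.

Appendices A.1–A.6 give the proof. They use rare tokens at chosen rotary phases to read individual queries, and analytic extrapolation to reach the whole query ball.

## 4. How small can a reliable replacement be?

Theorem 1 applies prompt by prompt. Fix a prompt and any class of admissible replacements. Let $m_{\rm head}(\epsilon)$ and $m_{\rm model}(\epsilon)$ be the smallest sizes in the class achieving $\delta\le\epsilon$ and $d_\infty\le\epsilon$. For $0<\epsilon\le1$,

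$$m_{\rm head}(C\epsilon^{1-\eta})\le m_{\rm model}(\epsilon)\le m_{\rm head}(\epsilon/C).$$

One-head lower bounds therefore transfer to the model whenever a prompt can produce the hard keys. The next theorem constructs such prompts.

**Theorem 2 (Size of a reliable replacement).** *Let $L\ge2$, and let the model and $\Lambda$ be as in Theorem 1. Let $m^*(\epsilon)$ be the least $m$ such that every prompt, of any length, has an admissible replacement with at most $m$ rows per head and $d_\infty\le\epsilon$. As $\epsilon\to0$,*

$$m^*(\epsilon)=\Theta\left(\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)^{d}\right),$$

*with constants depending on the model and $\Lambda$.*

The upper bound is standard moment matching and only reweights original rows. The lower bound holds even when all rows in all layers are synthesized jointly. Appendix A.7 proves both.

## Related work

The common-append question and the hidden-mass obstruction come from Anonymous (2026). Zweiger et al. (2026) use mass and output matching as a sufficient condition for concatenation. He & Yu (2026a; 2026b) develop append-based distances for attention states and a conditional model of error propagation through layers. Theorem 1 supplies a converse from the predictions of the whole decoder.

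Liberty et al. (2026), Chen et al. (2026), and Haverbeck et al. (2026) bound compression for one head, with hard keys and values chosen for the lower bound. Gelberg et al. (2026) study compressibility through specially constructed transformers. Theorem 2 concerns actual prompts in almost every model of a given architecture. Its upper bound combines Carathéodory's theorem with polynomial approximation of attention (Alman & Song, 2023).

Nikolaou et al. (2025) prove that generic transformers map distinct prompts to distinct hidden states. We use their style of analytic genericity argument. A union bound over prompts, however, cannot handle a continuum of synthetic caches or give constants uniform in length. Konda (2026) identifies decoder weights from exact behavior on soft tokens and does not treat stability.

Powers of $\log t$ in the influence of early tokens appear in Chowdhury (2026) and Xiang (2026), and the upper bound in (1) is an estimate of that kind. Blumer et al. (2026) represent long histories by empirical distributions of cache rows. Our proof also draws on the ODE method for stochastic approximation (Benaïm, 1999), observability through switched inputs (Hermann & Krener, 1977), and stable analytic extrapolation (Demanet & Townsend, 2019).

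## Limitations

The constants depend on depth, on exponentials of the logit bound, and on the conditioning of finitely many Jacobians. They may be enormous. The results describe scaling in $n$ and $\epsilon$ for a fixed model and give no numerical guarantee at practical budgets. We have not verified the rank conditions for a released checkpoint, and we report no experiments.

The continuations are adversarial and may exceed a trained context window. End-to-end training may still help greatly on natural text or short continuations. We do not cover unbounded synthetic keys, modified decoders, or repeated recompression. Whether $\eta=0$ is possible remains open.

## Conclusion

For almost every decoder satisfying Assumption A, a bounded replacement is reliable under all token continuations precisely when each head is reliable under one append, with a nearly linear relation between the errors. Normalization mass makes current-output tests incomplete, and it also provides the degree of freedom that lets a continuation isolate each head.

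## Appendix A. Proofs for whole-model substitution

### A.1. Conventions and forward propagation

Positive constants $c,C$ may change between occurrences. They depend on the model, $\Lambda$, and, where it appears, $\eta$. Decay exponents in $e^{-c\tau}$ and $|I|^{-c}$ never depend on $\eta$. We may assume $\eta\le1/2$.

Let $\Gamma$ be the closure of $\{R^t:t\ge0\}$. It is a closed subgroup of a torus, with Haar probability measure $dg$. For $s\le1$ it is covered by $O(s^{-d})$ balls of radius $s$, so each such ball has measure at least $cs^d$. Put $\Omega=\mathcal A\times\Gamma$, with the discrete metric on $\mathcal A$. Token $a_t$ at position $t$ corresponds to $\omega_t=(a_t,R^t)$.

A state is a tuple of functions $f_{\ell h}=(f^S_{\ell h},f^N_{\ell h})$ with values in $\mathbb R^{1+d}$. For $\ell\ge2$, let $E_\ell$ consist of the $H$-tuples of $C^1$ functions on the query ball. Let $E_1$ consist of the $H$-tuples of Lipschitz functions on $\Omega$, where a function of the query is evaluated at $g\,q_{1h}(e_a)$. On $E=\bigoplus_\ell E_\ell$, write $|f|_0$ for the supremum norm, and $\|f\|$ for $|f|_0$ plus the Lipschitz constant.

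Call $f$ *tame* if it comes from entire functions satisfying $|f(z)|\le Ce^{2\Lambda|z|}$ on $\mathbb C^d$. Constants in statements about tame functions may depend on this growth constant.

Along a continuation, let $X_t$ and $\widehat X_t$ be the two tuples $(S,N)$ just before position $t$. Put

$$Y_t=X_t/t,\qquad\widehat Y_t=\widehat X_t/t,\qquad\Delta_t=\widehat X_t-X_t.$$

**Lemma 1.** *We have $c\delta\le|\Delta_n|_0/n\le C\delta$.*

*Proof.* The outputs after a common append satisfy

$$\widehat A^+-A^+=\frac{(\widehat N-N)-\widehat A^+(\widehat S-S)}{S+m}. \tag{3}$$

Since $S\ge cn$ and $|\widehat A^+|\le\Lambda$, the first inequality follows. Conversely, $m=0$ gives $|\widehat A-A|\le\delta$. Take $m=S$ and subtract the errors for $v$ and $-v$, where $|v|=\Lambda$. This gives $\Lambda|\widehat S-S|/(S+\widehat S)\le2\delta$. Now use $S+\widehat S\le Cn$ and $\widehat N-N=\widehat S(\widehat A-A)+A(\widehat S-S)$. ∎

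Next run the token at position $t$ on both states. In layer $\ell$, the two pairs of denominator and numerator, including the token's own row, differ by at most

$$|\Delta_{t,\ell}|_0+Ct\,|\widehat x_{\ell-1}-x_{\ell-1}|.$$

The denominator of the full state is at least $ct$. The algebra of (3) and induction on layers give $|\widehat x_\ell-x_\ell|\le Ct^{-1}\max_{j\le\ell}|\Delta_{t,j}|_0$. Hence

$$|\widehat P-P|\le\frac Ct|\Delta_t|_0,\qquad|\Delta_{t+1,\ell}(z)-\Delta_{t,\ell}(z)|\le\frac Cte^{2\Lambda|z|}\max_{j<\ell}|\Delta_{t,j}|_0. \tag{4}$$

Sum the second inequality, forward or backward in time, and induct on $\ell$. For $n\le s,s'\le t$ this yields

$$|\Delta_s|_0\le C\big(1+\log(t/n)\big)^{L-1}|\Delta_{s'}|_0. \tag{5}$$

The error at position $t$ is therefore at most $C\delta\,(n/t)(1+\log(t/n))^{L-1}\le C\delta$. This proves the upper bound in (1), for all weights.

**The update map.** Let $\mathcal K\subset E$ be the convex set of states

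$$Y_{\ell h}(q)=\int e^{q^\top k}(1,v)\,d\mu_{\ell h}(k,v),$$

where $\mu_{\ell h}$ is a positive measure on $\{|k|,|v|\le\Lambda\}$ with mass in $[1/2,\Lambda]$. Both $Y_t$ and $\widehat Y_t$ lie in $\mathcal K$ when $t\ge2n$.

Run $\omega\in\Omega$ on $Y\in\mathcal K$, giving its own rows weight $u\in[0,1]$ when it reads attention. Let $G_\omega(Y,u)$ be the tuple of functions $e^{q^\top k}(1,v)$ that it writes, and let $P_\omega(Y,u)$ be its prediction. Then

$$X_{t+1}=X_t+G_{\omega_t}(Y_t,1/t). \tag{6}$$

We omit $u$ when it is zero, and write $G',P'$ for derivatives in $Y$. Two properties will be used.

- **(R1)** Layer $\ell$ of $G$ depends only on the layers of $Y$ below $\ell$. Thus $G'$ is *raising*: it maps vectors supported in layers $\ge j$ to vectors supported in layers $\ge j+1$.
- **(R2)** The maps $G,P,G',P'$ are bounded and Lipschitz on $\Omega\times\mathcal K\times[0,1]$, using $\|\cdot\|$ and its operator norm. Also $|P'f|\le C|f|_0$ and $|(G'f)(z)|\le C|f|_0e^{2\Lambda|z|}$.

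Property (R1) follows from the order of computation. For (R2), the chain rule expresses each derivative as a finite sum of coefficients times evaluations $f_{\ell h}(q_{\ell h})$. The coefficients depend smoothly on $g$, on $u$, and on values and gradients of $Y$ at the queries. No first-layer gradient occurs, because first-layer queries do not depend on $Y$. On $\mathcal K$, denominators are bounded below and second derivatives are bounded above. Finally, $|f(q)-f(q')|\le\|f\|\,|q-q'|$, and likewise on $\Omega$.

*Proof of Proposition 1.* Here $\widehat S-S=S\ge cn$, so Lemma 1 gives $\delta\ge c$. We may assume $T\le n$. During the first $T$ steps, $Y_t$ and $\widehat Y_t$ lie in $\mathcal K$ and are within $CT/n$ of $Y_n$ and $2Y_n$, respectively. Also $1/t\le T/n$. Since $P_\omega(2Y_n)=P_\omega(Y_n)$, the claim follows from (R2). ∎

### A.2. Extrapolation and token frequencies

**Lemma 2.** *Every tame $f\in E_\ell$ satisfies $\|f\|\le C|f|_0^{1-\eta}$. If $\ell\ge2$, then for each fixed real ball $B\subset\mathbb R^d$ and each fixed radius $r_0$,*

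$$\sup_{z\in\mathbb C^d,\ |z|\le r_0}|f_h(z)|\le C\Big(\sup_B|f_h|\Big)^{1-\eta}.$$

*The same bound holds for derivatives of any fixed order.*

*Proof.* Let $\ell\ge2$ and $s=\sup_B|f_h|$. We may assume $0<s<1$. By Cauchy's estimates, the Taylor polynomial of degree $r$ approximates $f_h$ within $(C/r)^r$ on a fixed bounded set. Bernstein's growth inequality, applied in each coordinate of a cube inside $B$, bounds this polynomial on $|z|\le r_0$ by $C_1^r$ times its supremum on $B$. Take $C_1\ge2$. Then

$$\sup_{|z|\le r_0}|f_h(z)|\le C_1^rs+(C/r)^r.$$

Choose $r=\lceil\eta\log(1/s)/\log C_1\rceil$. The first term is at most $Cs^{1-\eta}$. The second is at most $Cs$, because it decays faster than every exponential in $r$. Cauchy's estimates give the derivative bounds, and hence the bound on $\|f\|$.

For $\ell=1$, restrict $f$ to a unit-speed curve $\varphi(s)=f(a,ge^{sV})$, with $V$ in the Lie algebra of $\Gamma$. Tameness bounds each derivative of $\varphi$ on $\mathbb R$. The Landau–Kolmogorov inequality

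$$\|\varphi'\|_\infty\le C_r\|\varphi\|_\infty^{1-1/r}\|\varphi^{(r)}\|_\infty^{1/r},$$

with $r\ge1/\eta$, gives the Lipschitz bound for nearby points of $\Omega$. For distant points it follows from the supremum bound. ∎

A *control* is a probability measure $\nu$ on $\Omega$ whose $\Gamma$-marginal is Haar measure. It specifies token frequencies at each rotary phase.

**Lemma 3.** *For every control $\nu$ and every interval $I$ of positions, there are tokens $(a_t)_{t\in I}$ such that the empirical measure of $(\omega_t)_{t\in I}$ is within Wasserstein-1 distance $C|I|^{-c}$ of $\nu$. The constants do not depend on $\nu$.*

*Proof.* We use Mahler's theorem (1932): for each degree bound there are $c,C>0$ such that $|Q(\pi)|\ge c\,\mathrm{height}(Q)^{-C}$ for every nonzero integer polynomial $Q$ of that degree or less.

Let $\theta$ be the vector of angles. Choose a positive integer $u$ making all $u\theta_i$ algebraic integers. For an integer vector $m$ with $m^\top\theta\ne0$, let $2\pi j$ be the multiple of $2\pi$ nearest to $m^\top\theta$. Apply Mahler's theorem to

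$$Q(x)=\prod_\sigma u\big(2jx-\sigma(m^\top\theta)\big),$$

where $\sigma$ ranges over the embeddings of $\mathbb Q(\theta)$. Its height is at most $C|m|^C$, and each factor at $x=\pi$ is $O(|m|)$. Therefore $|m^\top\theta-2\pi j|\ge c|m|^{-C}$.

The corresponding character has Haar mean zero on $\Gamma$, and its mean over $\{R^t\}_{t\in I}$ has modulus at most $C|m|^C/|I|$. Characters with $m^\top\theta=0$ equal one on $\Gamma$. Extend a Lipschitz test function to the torus and replace it by its Fejér mean of order $r$. The empirical phases are then within $Cr^{-1/2}+Cr^C/|I|$ of Haar measure. A suitable $r$ makes this at most $C|I|^{-c}$.

Couple a uniform $t\in I$ to a Haar element $g$ at this cost, and draw $a$ from $\nu(\cdot\mid g)$. This assigns a token distribution to each position. Partition $\Gamma$ into $O(s^{-d})$ cells of diameter $s$. In each cell, round the expected token counts to integers with the same total, and assign tokens accordingly. The additional cost is $O(s+s^{-d}/|I|)$. Take $s=|I|^{-1/(d+1)}$. ∎

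### A.3. Almost every model is nondegenerate

Put $G_\nu=\int G_\omega\,d\nu$. By (R1), the equation $y=G_\nu(y)$ has a unique solution $y_\nu\in\mathcal K$, determined layer by layer. The same induction with (R2) gives

$$\|y_\nu-y_{\nu'}\|\le C\|\nu-\nu'\|_{\rm TV}. \tag{7}$$

From now on, $\pi$ denotes a distribution on $\mathcal A$, identified with the control $\pi\otimes dg$. By induction and Haar invariance, the hidden states $x_\ell(a)$ of $(a,g)$ at $y_\pi$ do not depend on $g$. In each head, the token reads

$$(S(a),N(a))=\sum_{a'}\pi_{a'}\,\kappa(q(a),k(a'))\,(1,v(a')),\qquad\kappa(q,k)=\int_\Gamma e^{q^\top gk}\,dg,$$

where $q(a)$ and $k(a')$ are unrotated. These quantities are jointly analytic in $\pi$ and the weights.

For a token $b$, let $J_\ell$ be the Jacobian of $v_{\ell+1,1}\circ F_\ell$ at $x_{\ell-1}(b)+\sum_hO_{\ell h}A_{\ell h}(b)$. When $\ell=L$, replace $v_{\ell+1,1}$ by the next-token map.

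Call the model *nondegenerate* if, for every $b$ and $\ell$, some $\pi$ in the open simplex on $\mathcal A\setminus\{b\}$ satisfies the following conditions.

- **(N1)** The map $\pi\mapsto\big(x_{\ell-1}(b),(S_{\ell h}(b),A_{\ell h}(b))_h\big)$ is a submersion at that point. For $\ell=1$, omit $x_0$.
- **(N2)** For every $h$, the maps $q_{\ell h}$ and $k_{\ell h}$ are submersions at $x_{\ell-1}(b)$, and $J_\ell O_{\ell h}$ is injective.
- **(N3)** If $\ell<L$, the key of $b$ in head $(\ell+1,1)$ has a different length from the key of every other token.

**Lemma 4.** *The model is nondegenerate for all weights outside the zero set of a nonzero analytic function.*

*Proof.* Each condition says that finitely many analytic functions of the weights and $\pi$ are nonzero. For rank conditions, use sums of squares of minors. The domain is connected, so it suffices to give a separate witness for each function. For each $(b,\ell)$, we can then fix $\pi$ so that their product is not identically zero in the weights, and multiply over $(b,\ell)$.

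Take every $F_j$ to be the identity. For (N3), set every $O_{jh}=0$, put $e_b=0$, and give the other tokens nonzero keys.

For (N2), note that $\operatorname{rms}$ has a positive definite Jacobian. Full-rank query and key matrices, with unit gains, give submersions. Choose $O_{\ell h}$ injective. If $\ell<L$, take the value matrix of head $(\ell+1,1)$ to be $O_{\ell h}^\top$. If $\ell=L$, take $U$ injective with no nonzero constant vector in its range, which is possible since $|\mathcal A|>D$.

For (N1), first let $\ell\ge2$, and initially set all $O_{jh}=0$. In layers $\ell-1$ and $\ell$, let every key matrix read the first $d$ coordinates and every value matrix the next $d$. As an embedding varies, its key–value pair covers an open subset of $\mathbb R^{2d}$. Fix $e_b\ne0$ and choose its $2H$ queries $q_{jh}$ in these layers to have distinct nonzero lengths.

The functions $1$ and $\kappa(q_{jh},\cdot)$ are Laplace transforms of probability measures with disjoint compact supports. They are therefore linearly independent on every open set. So are the $2H(d+1)+1$ functions

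$$1,\qquad\kappa(q_{jh},k),\qquad\kappa(q_{jh},k)\,v_i\quad(1\le i\le d).$$

Choose that many other embeddings so that the evaluation matrix is invertible. Then $\pi\mapsto(S_{jh}(b),N_{jh}(b))_{j,h}$ is a submersion on the simplex. The same holds with $A=N/S$ in place of $N$.

Since $D\le Hd$, we can choose $[O_1,\dots,O_H]$ onto $\mathbb R^D$. Set $O_{\ell-1,h}=\lambda O_h$. The map

$$\pi\mapsto\Big(\sum_hO_hA_{\ell-1,h}(b),\ (S_{\ell h}(b),A_{\ell h}(b))_h\Big)$$

is a submersion at $\lambda=0$, and so remains one at a fixed $\pi$ for small $\lambda\ne0$. Its first component is $(x_{\ell-1}(b)-e_b)/\lambda$, which proves (N1). For $\ell=1$, use the same independence argument with the first layer alone. ∎

The model is nondegenerate in the rest of the paper.

### A.4. Every discrepancy reaches the next layer

For $f\in E_\ell$ with $\ell<L$, let $T_\nu f$ be layer $\ell+1$ of $G'_\nu(y_\nu)f$. By (R2), $T_\nu$ preserves tameness, uniformly in $\nu$. Define

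$$\alpha(f)=\sup_\nu|T_\nu f|_0\quad(\ell<L),\qquad\alpha(f)=\sup_{\nu,\omega}|P'_\omega(y_\nu)f|\quad(\ell=L).$$

**Lemma 5.** *Every tame $f\in E_\ell$ satisfies $|f|_0\le C\alpha(f)^{1-\eta}$.*

*Proof.* For each $b$, fix a compact neighborhood $\Pi_b$ of the distribution in (N1)–(N3), small enough that these conditions hold throughout it. For $\pi\in\Pi_b$ and $g\in\Gamma$, put

$$r(b,\pi,g)=J_\ell\sum_hO_{\ell h}\frac{f^N_h(gq_h)-A_hf^S_h(gq_h)}{S_h},$$

where $q_h,S_h,A_h$ belong to $b$ at $y_\pi$. This is the derivative, in direction $f$, of the value that $(b,g)$ writes in head $(\ell+1,1)$. For $\ell=L$, it is the derivative of the prediction. Let $r_*$ be the supremum of $|r|$ over $b$, $\pi\in\Pi_b$, and $g$.

*Separating heads.* By (N1), the image of $\Pi_b$ contains a product of closed balls in the coordinates $x_{\ell-1},S_h,A_h$. The queries depend only on $x_{\ell-1}$. The matrix $J_\ell$ depends only on $x_{\ell-1}$ and the $A_h$. Change one $S_h$ by a fixed amount and hold the other coordinates fixed. Subtracting the two values of $r$ and using (N2) gives

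$$|f_h^N(gq_h)-A_hf_h^S(gq_h)|\le Cr_*.$$

Apply this at two fixed, distinct values of $A_h$. It follows that $|f_h(gq_h)|\le Cr_*$.

If $\ell=1$, varying $b$ and $g$ covers the whole domain. If $\ell\ge2$, varying $x_{\ell-1}$ covers a ball of queries, by (N2). In both cases Lemma 2 gives

$$\|f\|\le Cr_*^{1-\eta}. \tag{8}$$

For $\ell=L$ we have $r_*\le\alpha(f)$, which finishes the proof.

*Isolating a token and a phase.* Let $\ell<L$. Fix $b$, $\pi\in\Pi_b$, $g_0\in\Gamma$, and $0<s\le1$. Define a control $\nu$ that emits $b$ with probability $s$ at phases within distance $s$ of $g_0$, and otherwise draws from $\pi$. The total frequency $m$ of $b$ satisfies $cs^{d+1}\le m\le s$. By (7), $\|y_\nu-y_\pi\|\le Cm$.

Let $(k,v)$ be the row that $\omega$ writes in head $(\ell+1,1)$ at $y_\nu$. Let $(\dot k,\dot v)$ be its derivative in direction $f$, which has size at most $C|f|_0$. For any polynomial $p$, differentiation at the zero query gives

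$$p(\partial)(T_\nu f)^N_1(0)=\int\big[p(k)\dot v+(\nabla p(k)^\top\dot k)v\big]\,d\nu. \tag{9}$$

Take $p(k)=\chi(|k|^2)$, with $\chi$ chosen by Hermite interpolation at the squared key lengths in the state $y_\pi$. Require $\chi=1$ and $\chi'=0$ at the squared length for $b$. Require a triple zero at the squared length for every other token. By (N3) and compactness, the degree and coefficients are bounded uniformly over $\Pi_b$.

Key lengths at $y_\nu$ differ from those at $y_\pi$ by $O(m)$. Tokens other than $b$ therefore contribute $O(m^2|f|_0)$ to (9). For $b$, we have

$$p(k)=1+O(m),\qquad\nabla p(k)=O(m),\qquad\dot v=r(b,\pi,g_0)+O(s\|f\|).$$

By Lemma 2, the left side of (9) has norm at most $C\alpha(f)^{1-\eta}$. Divide by $m$ and take suprema:

$$r_*\le Cs^{-d-1}\alpha(f)^{1-\eta}+Cs\|f\|.$$

Assume $f\ne0$ and choose $s=c\|f\|^{\eta/(1-\eta)}$ with $c$ small. Tameness ensures $s\le1$, and (8) allows the last term to be absorbed. We obtain

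$$\|f\|^{(1+(d+1)\eta)/(1-\eta)}\le C\alpha(f)^{1-\eta}.$$

Since $\eta$ is arbitrary, this proves the lemma. ∎

### A.5. Realizing the transfer operators by token strings

Let $\tau\ge2$ and $t_0=\lceil ne^\tau\rceil$. Feed a fixed token until position $t_0$, and put

$$Z=\frac{\Delta_{t_0}}{n\tau^L}.$$

The function $\Delta_n/n$ is tame, so (4) and (5) show that $Z$ is tame, uniformly in $n$ and $\tau$. Lemmas 1 and 2, together with (5), give

$$c\delta\tau^{-2L}\le|Z|_0\le C\delta,\qquad\|Z\|\le C\delta^{1-\eta}. \tag{10}$$

**Lemma 6.** *Fix $\ell$ and controls $\nu_\ell,\dots,\nu_L$, and put $B_j=G'_{\nu_j}(y_{\nu_j})$. There are operators $W_\ell,\dots,W_L$, with $W_j-I$ raising and $|W_jf|_0\le C\tau^L|f|_0$, that have the following property. For bits $\beta=(\beta_\ell,\dots,\beta_{L-1})$, let*

$$\mathcal T_\beta=W_L\,e^{\beta_{L-1}B_{L-1}}W_{L-1}\cdots e^{\beta_\ell B_\ell}W_\ell.$$

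*For every $\beta$ and $\omega$, some continuation ends at a position $t\le Cne^{(L+1)\tau}$ with predictions satisfying*

$$\big|t(\widehat P-P)-P'_\omega(y_{\nu_L})\mathcal T_\beta\Delta_{t_0}\big|\le Ce^{-c\tau}\|\Delta_{t_0}\|. \tag{11}$$

*The constants do not depend on the controls.*

*Proof.* Write $\xi$ for any bound of the form $Ce^{-c\tau}$. Fixed powers of $\tau$ can be absorbed into $\xi$.

*The reference path.* Start at $y(t_0)=Y_{t_0}$. For $j=\ell,\dots,L$ in turn, follow

$$t\,\frac{dy}{dt}=G_{\nu_j}(y)-y$$

for $\tau$ units of $\log t$. Then jump to $y_{\nu_j}$ and rest there for $\beta_j$ units. For $j=L$, rest until the final token, chosen below. Let $\nu(t)$ be the control in force at time $t$.

By (R1), the equation can be solved layer by layer by variation of constants. Solutions remain in $\mathcal K$. After $\sigma$ units, they are within $C(1+\sigma)^Le^{-\sigma}$ of $y_{\nu_j}$. Each jump therefore has size at most $\xi$.

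Along this path, solve

$$t\,\frac{dz}{dt}=G'_{\nu(t)}(y(t))\,z,\qquad z(t_0)=\Delta_{t_0}.$$

Let $W_j$ be the solution operator over the $j$th stretch of length $\tau$. It does not depend on $\beta$, because the equations are autonomous in $\log t$ and the stretch starts at a fixed state. The rest contributes $e^{\beta_jB_j}$. Thus $z=\mathcal T_\beta\Delta_{t_0}$ at the last jump.

Any product of $L$ raising operators vanishes, so the iterated-integral series terminates. This proves the claims about $W_j$ and gives $\|z(t)\|\le C\tau^L\|\Delta_{t_0}\|$.

*Choosing tokens.* Divide the positions from $t_0$ onward into intervals $I$ of length $\lfloor e^{\tau/2}\rfloor$. On each interval, apply Lemma 3 to the control at its start.

Suppose $\Phi(t,\omega)$ takes values in $E$, is bounded by $K$, and is $K$-Lipschitz in $\omega$. Suppose also that it is locally $(K/t)$-Lipschitz in $t$ away from the $O(L)$ jumps and switches. For $i\in\{0,1\}$,

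$$\Big\|\sum_{t_0\le s<t}s^{-i}\Phi(s,\omega_s)-\int_{t_0}^ts^{-i}\int\Phi(s,\cdot)\,d\nu(s)\,ds\Big\|\le K\xi\,t^{1-i}. \tag{12}$$

Indeed, an ordinary interval starting at $s$ contributes at most $CK|I|s^{-i}(|I|^{-c}+|I|/t_0)$. There are $O(L)$ intervals that are incomplete or contain a jump or switch, and each contributes at most $CK|I|s^{-i}$.

*Tracking the states.* The reference path satisfies

$$t\,y(t)=t_0Y_{t_0}+\int_{t_0}^tG_{\nu(s)}(y(s))\,ds+O(\xi t).$$

Compare this with the sum of (6), using (12) with $i=0$ and $\Phi(s,\omega)=G_\omega(y(s))$. By (R1) and (R2),

$$\|Y_{t,j}-y_j(t)\|\le\xi+C\max_{j'<j}\ \max_{t_0\le s<t}\|Y_{s,j'}-y_{j'}(s)\|.$$

Induction on $j$ gives $\|Y_t-y(t)\|\le\xi$. The same holds for $\widehat Y_t$, because its initial discrepancy is $\|\Delta_{t_0}\|/t_0\le C\tau^Le^{-\tau}$.

*Tracking the discrepancy.* Subtracting the two updates gives exactly

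$$\Delta_{t+1}=\Delta_t+\frac1t\widetilde B_t\Delta_t,\qquad\widetilde B_t=\int_0^1G'_{\omega_t}\big(Y_t+s(\widehat Y_t-Y_t),1/t\big)\,ds.$$

The operator $\widetilde B_t$ is bounded, raising, and within $\xi$ of $G'_{\omega_t}(y(t))$. Apply (12) with $i=1$ and $\Phi(s,\omega)=G'_\omega(y(s))z(s)$. With $\varepsilon_j=\max_t\|\Delta_{t,j}-z_j(t)\|$, we get

$$\varepsilon_j\le\xi\|\Delta_{t_0}\|+C\tau\max_{j'<j}\varepsilon_{j'}.$$

Hence $\|\Delta_t-z(t)\|\le\xi\|\Delta_{t_0}\|$.

*The final token.* Write $\omega=(a,g)$. Among the first $\lfloor e^{\tau/2}\rfloor$ positions after the last jump, some $t$ has $R^t$ within $\xi$ of $g$. This follows from Lemma 3 and the lower bound on the Haar measure of balls. Waiting for that position changes $z$ by at most $\xi\|\Delta_{t_0}\|$. Feed $a$ there. Then

$$t(\widehat P-P)=\int_0^1P'_{(a,R^t)}\big(Y_t+s(\widehat Y_t-Y_t),1/t\big)\Delta_t\,ds,$$

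and (R2) gives (11). ∎

### A.6. Separating the layers

*Proof of Theorem 1.* Only the lower bound remains, and we may assume $\delta>0$. Let $T=Cne^{(L+1)\tau}$ bound the lengths of the continuations in Lemma 6. Put

$$\Xi=e^{(L+1)\tau}d_T+e^{-c\tau}\delta^{1-\eta}.$$

By (10) and (11),

$$|P'_\omega(y_{\nu_L})\mathcal T_\beta Z|\le C\Xi$$

for all choices of $\ell$, the controls, $\beta$, and $\omega$. Taking a finite difference in every bit gives the same bound, with a larger constant, for the operator

$$\mathcal D=W_L(e^{B_{L-1}}-I)W_{L-1}\cdots(e^{B_\ell}-I)W_\ell.$$

Suppose $f$ is supported in layers $\ge j$. Then $(e^{B_j}-I)W_jf$ is supported in layers $\ge j+1$, and its component in layer $j+1$ is exactly $T_{\nu_j}f_j$. Therefore $\mathcal D$ maps the part of $Z$ in layers $\ge\ell$ to

$$T_{\nu_{L-1}}\cdots T_{\nu_\ell}Z_\ell\in E_L.$$

The layers below $\ell$ contribute at most $C\tau^{L^2}\max_{j<\ell}|Z_j|_0$. Thus

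$$\big|P'_\omega(y_{\nu_L})T_{\nu_{L-1}}\cdots T_{\nu_\ell}Z_\ell\big|\le C\Big(\Xi+\tau^{L^2}\max_{j<\ell}|Z_j|_0\Big).$$

The controls can be chosen independently, and all intermediate functions are uniformly tame. Apply Lemma 5 first to $(\nu_L,\omega)$, then to $\nu_{L-1}$, and so on down to $\nu_\ell$. Using a sufficiently small exponent loss in each application gives

$$|Z_\ell|_0\le C\Big(\Xi+\tau^{L^2}\max_{j<\ell}|Z_j|_0\Big)^{1-\eta/L}.$$

If $\Xi\le1$, induction on $\ell$ yields $|Z|_0\le C\tau^{L^3}\Xi^{1-\eta}$. If $\Xi>1$, this bound follows from tameness.

Combine it with (10), using $\delta\le2\Lambda$ and $1/(1-\eta)\le1+2\eta$. Absorbing powers of $\tau$ gives

$$\delta^{1+2\eta}\le Ce^{(L+2)\tau}d_T+Ce^{-c_0\tau}\delta^{1-\eta},$$

where $c_0>0$ does not depend on $\eta$. Choose $\tau$ by $e^{c_0\tau}=K\delta^{-3\eta}$. For a sufficiently large constant $K$, we have $\tau\ge2$, and the last term is at most half the left side. Hence

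$$d_T\ge c\,\delta^{1+2\eta+3(L+2)\eta/c_0},\qquad T\le Cn\,\delta^{-3(L+1)\eta/c_0}.$$

Since $\eta$ is arbitrary, (1) follows. ∎

*Proof of Corollary 1.* For part 1, use (1) and Lemma 1. Exponentials with distinct keys are linearly independent on a ball, which gives the statement about rows.

For part 2, the upper bound in (1) suffices if $\delta\le\epsilon$. Otherwise $Cn\delta^{-\eta}\le T$, so $\delta^{1+\eta}\le C\epsilon$, and the upper bound again applies.

For part 3, each omitted row has mass between $e^{-\Lambda^2}$ and $e^{\Lambda^2}$ at every query. Thus $cp\le|\Delta_n|_0/n\le Cp$. Apply Lemma 1 and (1). ∎

### A.7. The size law

*Upper bound in Theorem 2.* In each head, apply the conic form of Carathéodory's theorem to the vectors $(k_i^\alpha(1,v_i))_{|\alpha|\le r}$, where $\alpha$ is a multi-index. At most $(d+1)\binom{r+d}d$ original rows, with positive weights, reproduce their sum. In particular, the total weight remains $n$.

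Taylor expansion gives $|\Delta_n|_0/n\le(C/r)^r$. By Lemma 1 and (1), it suffices to take $r=\lceil C\log(1/\epsilon)/\log\log(1/\epsilon)\rceil$.

*Lower bound.* We construct prompts whose keys in head $(2,1)$ visit a grid.

Fix a token $b$, and let $k(\pi)$ be its unrotated key in that head at $y_\pi$. By (N1) and (N2), this map is a submersion at a point with $\pi_b=0$. By continuity, it is also a submersion at some $\pi^\circ$ with full support on $\mathcal A$. It therefore has a smooth local right inverse $\psi$ with $\psi(k^\circ)=\pi^\circ$, where $k^\circ=k(\pi^\circ)$.

For $r\ge2$, consider the grid

$$\mathcal G=k^\circ+c_1(r+1)^{-d}\{0,\dots,r\}^d.$$

There is a piecewise linear curve $\gamma:[1,2]\to\mathbb R^d$ that starts at $k^\circ$, visits every grid point, and has speed at most $c_1$. Define

$$\bar\pi(u)=\pi^\circ\quad(0\le u\le1),\qquad\bar\pi(u)=\psi(\gamma(u))\quad(1\le u\le2),$$

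and put $\pi(u)=\frac d{du}\big(u\bar\pi(u)\big)$. If $c_1$ is small enough, then $\pi(u)$ is a probability vector with all entries at least $c$, uniformly in $r$.

Build a prompt of even length $n$ by applying Lemma 3 on intervals of length $\lfloor\sqrt n\rfloor$, using the control $\pi(2t/n)$ on the interval starting at $t$. Fix $r$ and let $n\to\infty$. First-layer rows depend only on $(a,g)$. The normalized first-layer state at position $un/2$ therefore converges to that of $y_{\bar\pi(u)}$, uniformly for $u\in[1,2]$. An occurrence of $b$ at $t=un/2$ thus writes the key $R^t\gamma(u)+o(1)$ in head $(2,1)$.

Let $\mu_n$ be the empirical distribution of the keys in this head. Every weak limit of $\mu_n$ dominates $c$ times the image of $du\,dg$ under $(u,g)\mapsto g\gamma(u)$. Consequently, for fixed $0<s<1$ and all sufficiently large $n$,

$$\mu_n\{k:|k-y|<s\}\ge cs^{d+1}\qquad\text{for every }y\in\mathcal G. \tag{13}$$

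Suppose an admissible replacement has fewer than $\binom{r+d}d$ rows in this head. Some polynomial $p$ of degree at most $r$ vanishes at all of its keys. Normalize the largest absolute coefficient of $p$ to one.

The tensor-product Lagrange polynomials of $\mathcal G$ have coefficients at most $r^{Cr}$. Hence $|p(y)|\ge r^{-Cr}$ at some $y\in\mathcal G$. Also, $p$ is $C^r$-Lipschitz on a fixed ball containing the keys and the grid. Apply (13) with $s=r^{-C'r}$ for a sufficiently large $C'$. This choice, and hence the prompt, does not depend on $p$. We obtain

$$\int p^2\,d\mu_n\ge r^{-Cr}.$$

On the other hand, $p^2$ vanishes on the replacement's keys, so

$$\int p^2\,d\mu_n=-\frac1n\,p^2(\partial)(\widehat S-S)(0)\le r^{Cr}\delta^{1/2}\le r^{Cr}d_\infty^{1/4}.$$

The first inequality uses Cauchy's estimates on the unit polydisc and Lemmas 1 and 2, with $\eta=1/2$. The second uses Theorem 1 with $\eta=1$.

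Therefore $d_\infty\ge r^{-Cr}$. For $r=\lfloor c\log(1/\epsilon)/\log\log(1/\epsilon)\rfloor$, with $c$ and $\epsilon$ small, this exceeds $\epsilon$. Hence $m^*(\epsilon)\ge\binom{r+d}d$. ∎
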